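\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\textup{GL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title[Generic Identifiability of Shallow ReLU Networks]{A One-Variable Proof of Generic Identifiability for Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generic shallow ReLU network is determined by the function it computes, up to permuting and positively rescaling its neurons. The usual proofs recover an arrangement of hyperplanes from the singularities of that function. We give a proof which looks only at the slopes of piecewise linear functions of one variable. Along a family of parallel lines each neuron always changes the slope by the same amount, and this amount serves as a label. The labels match the neurons of two equivalent networks, decide their orientations, and invert the orbit map. This proves Ramakrishnan's theorem on generic fibres for all input and output dimensions at once.
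\end{abstract}

\maketitle

\section{Introduction}

Fix integers $m,n,k\geq 1$ and let $\sigma(s)=\max\{0,s\}$, applied to vectors coordinate by coordinate. A shallow ReLU network with $m$ inputs, $n$ hidden neurons and $k$ outputs is a point $\theta=(M,A,b,c)$ of
$$
\Omega_{(m,n,k)}=M_{k\times n}(\R)\times M_{n\times m}(\R)\times\R^n\times\R^k,
$$
and its \textit{realization} is the function $\rho(\theta)(x)=M\sigma(Ax+b)+c$. Write $H_n\leq\GL_n(\R)$ for the group of products of a positive diagonal matrix and a permutation matrix. The action
$$
h\cdot(M,A,b,c)=(Mh^{-1},hA,hb,c)
$$
does not change the realization. Hence the \textit{fibre} $F_\theta=\{\theta'\in\Omega_{(m,n,k)}:\rho(\theta')=\rho(\theta)\}$ always contains the orbit $H_n\cdot\theta$, and one asks when it contains nothing else.

For the activation $\tanh$ the analogous question was answered by Sussmann \cite{Sussmann}. For ReLU, Petzka, Trimmel and Sminchisescu \cite{PTS} showed that further symmetries occur only in degenerate situations. Stock and Gribonval \cite{SG} characterized the shallow networks which can be identified from a bounded set of inputs. Dereich and Kassing \cite{DK} described the manifold of minimal representations of a scalar function, and Gegenfurtner, Grillo and Mont\'ufar \cite{GGM} extended this viewpoint to vector outputs and to deeper networks. A brief proof of generic identifiability also appears as a step in the work of Deng, Shen and Xiong \cite{DSX}. Our subject is the main result of Ramakrishnan \cite[Thm.~1]{R}, which we prove in its stronger Zariski form \cite[Thm.~5]{R}:

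\begin{theorem}\label{thm:main}
There is a nonempty Zariski open set $U\subseteq\Omega_{(m,n,k)}$ such that, for every $\theta\in U$, the fibre $F_\theta$ is an embedded submanifold of $\Omega_{(m,n,k)}$ and $h\mapsto h\cdot\theta$ is a diffeomorphism $H_n\to F_\theta$. In particular $H_n$ acts simply transitively on these fibres, and $F_\theta$ is diffeomorphic to $H_n$ for a dense set of $\theta$.
\end{theorem}

The proof in \cite{R} passes through stabilizers, minimal forms, a classification of all symmetries, and a reduction to $k=1$ by fibre products. The most direct earlier route that we know is the one taken, with variations, in \cite{SG,DK,DSX}. One identifies the non-differentiability locus of $\rho(\theta)$ as a union of hyperplanes, shows that an equivalent network has the same hyperplanes, and compares the jumps of the Jacobian across each of them. One then excludes reversed neurons by means of $\sigma(s)-\sigma(-s)=s$.

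Our proof needs no description of that locus, no comparison of unions of hyperplanes, and no Jacobians. We restrict $\rho(\theta)$ to a line, where each neuron makes one corner. When the line is translated the corner moves, but the jump in slope at the corner stays the same. Generically the corners are distinct and the $n$ jumps have distinct subset sums. The latter property is used three times:
\begin{enumerate}
\item a jump identifies its neuron on all nearby parallel lines at once;
\item the slope at $+\infty$ is the sum of the jumps of the neurons active there, so it tells which neurons these are;
\item the jumps of $h\cdot\theta$ reveal the permutation underlying $h$, which gives a formula for the inverse of the orbit map.
\end{enumerate}

Several ingredients are borrowed. Counting singularities against neurons is common to the proofs cited above. Finding neurons from the corners along a line is standard in model extraction \cite{JCBKP,DG,CKM}, and following a corner as the line is shifted is used, for instance, in \cite[App.~F]{KK}. The subset sum hypothesis is a one-variable version of the signed sum condition of \cite[Sec.~5]{R}, itself a little stronger than the irreducibility condition of \cite{SG}. What we add is the observation that, with the jumps as labels, these one-variable data suffice for the whole theorem, with no assumption on the competing network.

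For an example, take
$$
f(t,y)=\sigma(t+y)+2\sigma(1-t+3y).
$$
For fixed $y$ near $0$, the slope in $t$ jumps by $1$ at $t=-y$ and by $2$ at $t=1+3y$. A network with two neurons realizing $f$ must spend one neuron on each corner, so it computes $\sigma(\pm(t+y))+2\sigma(\pm(t-1-3y))+c$. The four choices of signs give the slopes $0,1,2,3$ at $t=+\infty$, and only the original choice gives $1$. With equal jumps this last step can fail, as in the identity $\sigma(-t)+\sigma(t-1)=\sigma(t)+\sigma(1-t)-1$ noted in \cite{SG}.

The proof of Theorem \ref{thm:main} is complete at the end of Section \ref{sec:proof}. Section \ref{sec:all} is a supplement, in which the same slope computation yields the classification of symmetries in \cite[Thms.~3 and~4]{R}.

\section{Notation and Preliminaries}

\subsection{Notation}
Let $v_i\in\R^k$ be the columns of $M$, let $a_i^T$ be the rows of $A$, and put $\ell_i(x)=\langle a_i,x\rangle+b_i$, so that
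$$
\rho(\theta)=c+\sum_{i=1}^n v_i\,\sigma(\ell_i).
$$
Given a direction $u\in\R^m$, define
$$
\alpha_i=\langle a_i,u\rangle,\qquad J_i=|\alpha_i|\,v_i,\qquad \tau_i(x)=-\ell_i(x)/\alpha_i,
$$
the last only when $\alpha_i\neq0$. We call $J_i$ the \textit{jump} of the $i$-th neuron and $\tau_i(x)$ its \textit{corner} on the line $t\mapsto x+tu$. The data of a second parameter $\theta'$ carry primes.

An element $h\in H_n$ has entries $\lambda_j>0$ in the positions $(j,\pi(j))$, for some permutation $\pi$, and zeros elsewhere. The equation $\theta'=h\cdot\theta$ then means
\begin{equation}\label{eqn:action}
\ell'_j=\lambda_j\,\ell_{\pi(j)},\qquad v'_j=v_{\pi(j)}/\lambda_j,\qquad c'=c.
\end{equation}

\subsection{Slopes along a line}

\begin{lemma}\label{lem:slopes}
For any parameter $\theta$ and any $x,u\in\R^m$, the slope $s$ of the piecewise linear function $t\mapsto\rho(\theta)(x+tu)$ satisfies
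\begin{align}
s(t^+)-s(t^-)&=\sum_{i:\ \alpha_i\neq0,\ \tau_i(x)=t}J_i,\label{eqn:jump}\\
s(+\infty)&=\sum_{i:\ \alpha_i>0}J_i.\label{eqn:end}
\end{align}
\end{lemma}

\begin{proof}
The term $v_i\sigma(\ell_i(x)+\alpha_it)$ is constant if $\alpha_i=0$. Otherwise its slope changes only at $t=\tau_i(x)$, from $0$ to $J_i$ if $\alpha_i>0$, and from $-J_i$ to $0$ if $\alpha_i<0$.
\end{proof}

\section{Structure of the Fibres}\label{sec:fibres}

\begin{defin}
The line $t\mapsto p+tu$ \textit{separates} $\theta$ if
\begin{enumerate}
\item[(A)] the $2^n$ sums $\sum_{i\in S}J_i$, for $S\subseteq\{1,\ldots,n\}$, are distinct, and
\item[(B)] the $n$ corners $\tau_i(p)$ are distinct.
\end{enumerate}
\end{defin}

Condition (A) makes the $J_i$ distinct and nonzero. In particular every $\alpha_i\neq0$, so (B) makes sense.

\begin{proposition}\label{prop:orbit}
If some line separates $\theta$, then $F_\theta=H_n\cdot\theta$.
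\end{proposition}

\begin{proof}
Let $t\mapsto p+tu$ separate $\theta$, and let $\theta'\in F_\theta$ be arbitrary. By (B), the corners $\tau_i(x)$ are distinct for all $x$ in an open ball $B$ around $p$. Fix $x\in B$. By \eqref{eqn:jump}, the slope along $t\mapsto x+tu$ changes at these $n$ points, by the nonzero vectors $J_i$. Now apply \eqref{eqn:jump} to $\theta'$. Each of the $n$ points must be the corner of a neuron of $\theta'$, and each of the $n$ neurons has at most one corner. Hence every $\alpha'_j\neq0$, and there is a permutation $\pi$ with
$$
\tau'_j(x)=\tau_{\pi(j)}(x)\quad\text{and}\quad J'_j=J_{\pi(j)}\qquad\text{for all }j.
$$
Since the $J_i$ are distinct, the second equation determines $\pi$, and it does not involve $x$. So after permuting the neurons of $\theta'$ once, we have $J'_i=J_i$, and $\tau'_i=\tau_i$ on all of $B$. Being affine, $\tau_i'$ and $\tau_i$ agree on $\R^m$.

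By \eqref{eqn:end}, $\sum_{\alpha_i>0}J_i=\sum_{\alpha'_i>0}J_i$. By (A) the two index sets coincide, so $\lambda_i=\alpha'_i/\alpha_i$ is positive for every $i$. The equations $\tau'_i=\tau_i$ and $J'_i=J_i$ now read $\ell'_i=\lambda_i\ell_i$ and $v'_i=v_i/\lambda_i$. Thus $v'_i\sigma(\ell'_i)=v_i\sigma(\ell_i)$ for all $i$, which forces $c'=c$. By \eqref{eqn:action}, $\theta'\in H_n\cdot\theta$.
\end{proof}

\begin{lemma}\label{lem:embedding}
If \textup{(A)} holds, then $h\mapsto h\cdot\theta$ is a smooth embedding of $H_n$ in $\Omega_{(m,n,k)}$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ smaller than all the distances $\|J_i-J_j\|$ with $i\neq j$. On the open set of those $\theta'$ with $\|J'_j-J_i\|\neq\delta$ for all $i,j$, define an $n\times n$ matrix by
$$
R(\theta')_{ji}=\begin{cases}\alpha'_j/\alpha_i&\text{if }\|J'_j-J_i\|<\delta,\\ 0&\text{otherwise.}\end{cases}
$$
The case distinction is locally constant, so $R$ is smooth. If $\theta'=h\cdot\theta$, then \eqref{eqn:action} gives $J'_j=J_{\pi(j)}$ and $\alpha'_j=\lambda_j\alpha_{\pi(j)}$, so $R(h\cdot\theta)$ is defined and equals $h$. The smooth map $h\mapsto h\cdot\theta$ is therefore a homeomorphism onto its image and, by the chain rule, an immersion.
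\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the first coordinate axis, $p=0$ and $u=e_1$, so that $(\alpha_i)$ is the first column of $A$. Let $U$ be the set of parameters which it separates. As $J_i=\pm\alpha_iv_i$, conditions (A) and (B) say that
$$
\Big\|\sum_{i=1}^n\varepsilon_i\alpha_iv_i\Big\|^2\neq0\quad\text{for all }\varepsilon\in\{0,\pm1\}^n\setminus\{0\},
\qquad \alpha_ib_j-\alpha_jb_i\neq0\quad\text{for all }i\neq j.
$$
The left-hand sides are finitely many nonzero polynomials in $\theta$. Hence $U$ is Zariski open and nonempty, and therefore dense in the Euclidean topology. For $\theta\in U$, the orbit map is a smooth embedding by Lemma \ref{lem:embedding}, and its image is $F_\theta$ by Proposition \ref{prop:orbit}.
\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:orbit} needs $\rho(\theta')=\rho(\theta)$ only on $m$ parallel lines. Choose $x_1,\ldots,x_m\in B$ so that $x_1,\ldots,x_m,x_1+u$ are affinely independent. The affine function $\tau'_i-\tau_i$ is constant in the direction $u$, so it is zero as soon as it vanishes at $x_1,\ldots,x_m$.
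\end{remark}

\section{Symmetries of Arbitrary Parameters}\label{sec:all}

By choosing the line to suit the parameter, we also recover the coordinate-free statements of \cite{R}.

\begin{lemma}\label{lem:line}
Suppose that $u$ satisfies $\alpha_i\neq0$ for all $i$. Then there is a point $p$ such that $\tau_i(p)=\tau_j(p)$ exactly when $\ell_i$ and $\ell_j$ are proportional.
\end{lemma}

\begin{proof}
The affine function $\tau_i-\tau_j$ is identically zero exactly when $\ell_i$ and $\ell_j$ are proportional. Choose $p$ outside the zero sets of the finitely many nonzero differences.
\end{proof}

For $k=1$, the following is the explicit criterion of \cite[Sec.~5]{R}.

\begin{corollary}
Suppose that no two of the $\ell_i$ are proportional, and that $\sum_i\varepsilon_iv_ia_i^T\neq0$ for all nonzero $\varepsilon\in\{0,\pm1\}^n$. Then $h\mapsto h\cdot\theta$ is a diffeomorphism $H_n\to F_\theta$.
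\end{corollary}

\begin{proof}
Any $u$ outside the kernels of these finitely many nonzero matrices satisfies (A), and Lemma \ref{lem:line} then gives (B). Apply Proposition \ref{prop:orbit} and Lemma \ref{lem:embedding}.
\end{proof}

Call an expression $C+\sum_iw_i\sigma(\ell_i)$, with $C,w_i\in\R^k$ and $\ell_i$ affine, \textit{reduced} if the $w_i$ are nonzero, the $\ell_i$ are distinct, and each $\ell_i$ has a gradient of norm one. Any expression becomes reduced after we move constant terms into $C$, rescale by positive numbers, merge terms with the same $\ell_i$, and delete zero terms. These are the elementary equivalences of \cite[Def.~3]{R}. The classification in \cite[Thms.~3 and~4]{R} says that the only further relation is $\sigma(s)-\sigma(-s)=s$; see also \cite{PTS} and \cite[Lem.~3.1]{DK}.

\begin{theorem}
Two parameters $\theta,\theta'\in\Omega_{(m,n,k)}$ have the same realization if and only if the expression $\rho(\theta)-\rho(\theta')$ reduces to one of the form
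$$
C+\sum_{i=1}^r w_i\big(\sigma(\ell_i)-\sigma(-\ell_i)\big),\qquad\text{where } r\geq0\text{ and }\ C+\sum_{i=1}^rw_i\ell_i=0.
$$
\end{theorem}

\begin{proof}
An expression made of such pairs equals $C+\sum_{i=1}^r w_i\ell_i$ as a function. So it suffices to show that the terms of a reduced expression for the zero function come in such pairs. Choose $u$ with all $\alpha_i\neq0$ for this expression, and $p$ as in Lemma \ref{lem:line}. The only other term which can share the corner $\tau_i(p)$ is one with $\ell_j=-\ell_i$. The slope of the zero function has no jumps, while $|\alpha_i|w_i\neq0$. By \eqref{eqn:jump} such a term therefore exists, and $|\alpha_i|(w_i+w_j)=0$, that is, $w_j=-w_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CKM} S.~Chen, A.~R.~Klivans and R.~Meka, \textit{Efficiently learning any one hidden layer ReLU network from queries}, arXiv:2111.04727 (2021).

\bibitem{DG} A.~Daniely and E.~Granot, \textit{An exact poly-time membership-queries algorithm for extraction a three-layer ReLU network}, arXiv:2105.09673 (2021).

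\bibitem{DSX} R.~Deng, G.~Shen and T.~Xiong, \textit{Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries}, arXiv:2611.15300 (2026).

\bibitem{DK} S.~Dereich and S.~Kassing, \textit{On minimal representations of shallow ReLU networks}, Neural Networks \textbf{148} (2022), 121--128; arXiv:2108.05643.

\bibitem{GGM} J.~M.~Gegenfurtner, M.~Grillo and G.~Mont\'ufar, \textit{The symmetries of three-layer ReLU networks}, arXiv:2605.18319 (2026).

\bibitem{JCBKP} M.~Jagielski, N.~Carlini, D.~Berthelot, A.~Kurakin and N.~Papernot, \textit{High accuracy and high fidelity extraction of neural networks}, arXiv:1909.01838 (2019).

\bibitem{KK} S.~Kim and I.~Kim, \textit{Provably learning multi-head attention with queries}, arXiv:2608.03294 (2026).

\bibitem{PTS} H.~Petzka, M.~Trimmel and C.~Sminchisescu, \textit{Notes on the symmetries of 2-layer ReLU-networks}, Proceedings of the Northern Lights Deep Learning Workshop (2020), doi:10.7557/18.5150.

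\bibitem{R} P.~Ramakrishnan, \textit{A complete symmetry classification of shallow ReLU networks}, arXiv:2604.14037 (2026).

\bibitem{SG} P.~Stock and R.~Gribonval, \textit{An embedding of ReLU networks and an analysis of their identifiability}, Constructive Approximation \textbf{57} (2023), 853--899; arXiv:2107.09370.

\bibitem{Sussmann} H.~J.~Sussmann, \textit{Uniqueness of the weights for minimal feedforward nets with a given input-output map}, Neural Networks \textbf{5} (1992), 589--593.

\end{thebibliography}

\end{document}
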